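\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\title{\LARGE\bf Constant-Gain Age-of-Information Observers: The Trade-off Between Message Size and Finite Convergence Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Mitra, Richards, Bagchi and Sundaram showed that $N$ nodes can recover the state of a jointly observable $n$-dimensional LTI system in $n+2N(N-1)T$ steps, provided the communication graphs are jointly strongly-connected over windows of length $T$. Their nodes use freshness-indices to decide whom to listen to, and apply constant gains to what they hear. We determine how far observers of this type can improve that bound. Each node may run an unbiased LTI filter of any order, with gains independent of $T$, and send messages of dimension $m\ge n$. The answer is given by an integer $\delta_m$ that depends only on $m$ and on the system and measurement matrices. Convergence in $\delta_m(N-1)T+T+n$ steps is always achievable. Conversely, if the system matrix is invertible, $N\geq4$, and some node has no sensor, then every such observer needs more than $\delta_m(N-3)T$ steps in the worst case, for all sufficiently large $T$. We then maximize $\delta_m$ over all systems with $p$ sensors. For $m=n$ the maximum is exactly $\min\{p,\lfloor(\sqrt{8n+1}-1)/2\rfloor\}$, and it is governed by the number of distinct Jordan block sizes. For every $m>n$ we find the maximum up to an absolute constant. In particular, for large $T$ the quadratic dependence on $N$ is unavoidable in this class when $m=n$, while doubling the message size reduces it to $O(N\log N)$.
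\end{abstract}

\section{Introduction}
An observable discrete-time LTI system of dimension $n$ has a constant-gain observer whose error vanishes after $n$ steps. If the measurements are spread over a network, every node can still track the state under weak conditions on a fixed communication graph \cite{martins,wang,mitraTAC}. Time-varying graphs are harder. Many designs for them use several rounds of communication per sample \cite{wang2}, or restrict the dynamics \cite{liu,koo}.

Mitra, Richards, Bagchi and Sundaram \cite{source} avoided both restrictions by using the age-of-information, a notion introduced in \cite{kaul}. They split the state into substates, each with its own source node. For every substate, a node keeps a freshness-index and listens only to the neighbor with the freshest information. If $N$ nodes are jointly strongly-connected over windows of length $T$, suitable constant gains make all estimates exact after
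\begin{equation}\label{eq:old}
n+2N(N-1)T
\end{equation}
steps. The journal version \cite{journal} covers growing windows and adversarial nodes, and retains \eqref{eq:old} for bounded windows.

Information needs only $(N-1)T$ steps to cross such a network. The extra factor of $N$ in \eqref{eq:old} arises because the substates are allowed to settle one after another. This leads to the question studied here: if the nodes follow the freshest neighbor and use constant gains, how many crossings of the network are really needed? A designer could hope to save crossings by (i) choosing other coordinates, (ii) choosing other gains, possibly different at each node, (iii) adding local memory, or (iv) sending longer messages.

The main \textbf{contribution} of this paper is an answer that allows all four. For messages of dimension $m\geq n$, we define an algebraic quantity $\delta_m$ and show that $\delta_m$ crossings suffice. We also prove a lower bound of $\delta_m(N-3)T$ steps for every observer in the class. It holds for each system with an invertible system matrix, when $N\geq4$, at least one node has no sensor, and $T$ is large (Theorem \ref{thm:time}). We then compute the worst case of $\delta_m$ (Theorem \ref{thm:depth}). With $p$ sensors and $m=(1+\epsilon)n$, it has the order of
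\[
\frac{\log\big(1+\epsilon\min\{p,\sqrt n\}\big)}{\log(1+\epsilon)},
\]
and for $m=n$ we find it exactly. Two consequences stand out. When $n\geq N(N-1)/2$ and $m=n$, no observer in the class improves the worst-case coefficient of $T$ in \eqref{eq:old} by more than a factor of $2+O(1/N)$. On the other hand, one crossing suffices for every diagonalizable system. The restriction to constant gains matters, as Remark \ref{rem:online} explains.

The closest work is \cite{source,journal}. We take the freshness-indices and the form of the update rule from there, and our decomposition generalizes the multi-sensor decomposition of \cite{mitraTAC}. The multi-hop decomposition of \cite{nozal} also has layers, but they record distances in a fixed graph, whereas ours do not depend on the graph. Jordan forms are used for observer design in \cite{mitraTAC,fattore}, and the decoupling available for diagonalizable systems is exploited over switching networks in \cite{koo}. Trade-offs among sensing, connectivity and communication are discussed in \cite{zhao}. We know of no earlier lower bound for freshness-index observers beyond the time of a single crossing.

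The key idea behind the lower bound is that the rule for rejecting stale information can also shelter an error. A suitable sequence of graphs keeps an error at one node for $N-3$ windows, although all other nodes have exact estimates. The error can then be passed to a quantity tracked by another index and sheltered again. We show that if an observer allows this to happen only $d$ times, its gains must contain a decomposition of the system with $d$ layers.

\section{Problem Formulation and Background}
Consider the system
\begin{equation}\label{eq:plant}
x[k+1]=Ax[k],\qquad y_i[k]=C_ix[k],\qquad i\in\cV=\{1,\dots,N\},
\end{equation}
with $x[k]\in\mathbb R^n$ and $k\in\mathbb N=\{0,1,\dots\}$. The nodes in $\cS=\{j:C_j\neq0\}$ are called \emph{sensors}, and $p=|\cS|$. The other nodes are \emph{relays}. Let $\cO_j\subseteq\mathbb R^{1\times n}$ be the row space of the observability matrix of $(A,C_j)$. We assume joint observability throughout, that is, $\sum_{j\in\cS}\cO_j=\mathbb R^{1\times n}$.

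At step $k$ the nodes communicate over a directed graph. We write $l\to i$, and say that $i$ \emph{hears} $l$, if $i$ receives the message of $l$. The set of nodes heard by $i$ is $\mathcal N_i[k]$. The intervals $[tT,(t+1)T)$, $t\in\mathbb N$, are called \emph{windows}.

\begin{assumption}[Joint Strong-Connectivity]\label{as:conn}
In each window, the union of the communication graphs is strongly-connected.
\end{assumption}

We recall the freshness-indices of \cite{source}. Node $i$ keeps an index $\tau_i^{(j)}[k]\in\mathbb N\cup\{\infty\}$ for each $j\in\cS$. Sensor $j$ has $\tau_j^{(j)}[k]=0$ at all times. A node $i\neq j$ starts with $\tau_i^{(j)}[0]=\infty$. At step $k$ it \emph{selects} a node $u=u_i^{(j)}[k]$ in $\mathcal N_i[k]\cup\{i\}$ with the least $j$-index, preferring itself in a tie, and sets
\begin{equation}\label{eq:index}
\tau_i^{(j)}[k+1]=\tau_{u}^{(j)}[k]+1 .
\end{equation}

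We allow each node to process the selected messages with an arbitrary LTI system:
\begin{equation}\label{eq:obs}
\begin{aligned}
\xi_i[k+1]&=W_i\xi_i[k]+\sum_{j\in\cS\setminus\{i\}}F_{ij}\,w_{u_i^{(j)}[k]}[k]+L_iy_i[k],\\
w_i[k]&=G_i\xi_i[k],\qquad \hat x_i[k]=H_i\xi_i[k].
\end{aligned}
\end{equation}
Here $w_i[k]\in\mathbb R^m$ is the message that node $i$ sends along with its indices. The state $\xi_i$ may have any finite dimension, and its initial value is arbitrary.

\begin{definition}\label{def:obs}
The system \eqref{eq:obs} is a \emph{constant-gain observer with message size $m$} if there are matrices $P_i$ with $H_iP_i=I$ such that the errors $e_i=\xi_i-P_ix$ have two properties.
\begin{enumerate}
\item[(U)] \emph{Unbiasedness.} Zero errors stay zero, whichever nodes are selected. That is, for all $i$ and all choices of $u_j\in\cV$,
\[
P_iA=W_iP_i+\textstyle\sum_{j\in\cS\setminus\{i\}}F_{ij}G_{u_j}P_{u_j}+L_iC_i .
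\]
\item[(F)] \emph{Finite-time convergence.} For every $T$, every graph sequence satisfying Assumption \ref{as:conn}, and every initial condition, all errors are eventually zero.
\end{enumerate}
The \emph{convergence time} $K(T)$ is the least $K\in\mathbb N\cup\{\infty\}$ such that $\hat x_i[k]=x[k]$ for all $i$, all $k\geq K$, all initial conditions, and all sequences satisfying Assumption \ref{as:conn}.
\end{definition}

By (U), the errors obey
\begin{equation}\label{eq:err}
e_i[k+1]=W_ie_i[k]+\sum_{j\in\cS\setminus\{i\}}F_{ij}G_{u_j}e_{u_j}[k],\qquad u_j=u_i^{(j)}[k].
\end{equation}
The finite-time observer of \cite{source} fits Definition \ref{def:obs} with $m=n$. There $\xi_i=w_i$ is the estimate in transformed coordinates, and $F_{ij}$ is the $j$-th diagonal block of the transformed system matrix, padded with zeros. Our \textbf{objective} is to find the smallest convergence time for a given $m\geq n$. The answer involves the following notion. A row space $\cZ$ is \emph{invariant} if $\cZ A\subseteq\cZ$.

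\begin{definition}\label{def:layer}
A \emph{layered decomposition of depth $d$} is a family of invariant subspaces $\cZ_{rj}\subseteq\cO_j$, for $1\leq r\leq d$ and $j\in\cS$, such that the spaces
\[
\cM_0=\{0\},\qquad \cM_r=\cM_{r-1}+\textstyle\sum_{j\in\cS}\cZ_{rj}
\]
satisfy $\cM_d=\mathbb R^{1\times n}$. Its \emph{width} is
\[
\sum_{r=1}^d\sum_{j\in\cS}\Big(\dim(\cM_{r-1}+\cZ_{rj})-\dim\cM_{r-1}\Big).
\]
We write $\delta_m$ for the least depth of a layered decomposition of width at most $m$.
\end{definition}

The width is at least $n$, and any excess measures overlap between sensors in the same layer. The decomposition of \cite{mitraTAC} places one whole space $\cO_j$ in each layer. It has width $n$, so $1\le\delta_m\leq\delta_n\leq p$.

\section{Illustrative Example}
Two objects move on a line with a common unknown velocity:
\[
x_1[k+1]=x_1[k]+v[k],\qquad x_2[k+1]=x_2[k]+v[k],\qquad v[k+1]=v[k].
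\]
Node 1 measures $x_1$, node 2 measures $x_2$, and all other nodes are relays. Each sensor can work out its own position and the velocity. With messages of size $4$, sensor 1 can spread $(x_1,v)$ while sensor 2 spreads $(x_2,v)$. Each pair can be propagated without the other, so one crossing of the network is enough.

With messages of size $3$, a natural design lets sensor 1 spread $(x_1,v)$ and sensor 2 spread $x_2$. A relay may now receive the correct $x_2$ and then propagate it with a wrong velocity. The result is wrong, but it still carries a fresh index. Values of $x_2$ are safe only once every node knows $v$, and they then need a second crossing.

Here $\delta_4=1$ and $\delta_3=2$, because a decomposition of depth one must use all of $\cO_1$ and all of $\cO_2$. One might try to avoid the second crossing by giving different relays different priorities, or by letting them infer $v$ from stored values of $x_2$. Theorem \ref{thm:time} shows that no constant-gain scheme succeeds: for $N\geq4$ and $m=3$, each has $K(T)>2(N-3)T$ when $T$ is large.

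\section{Algorithm}\label{sec:algo}
Fix a layered decomposition of depth $d$ and width at most $m$. Choose a matrix $Q_{rj}$ whose rows lie in $\cZ_{rj}$ and form a basis of $\cM_{r-1}+\cZ_{rj}$ modulo $\cM_{r-1}$. Call $z^{(r,j)}=Q_{rj}x$ a \emph{substate}, and let $z^{(<r)}$ stack the substates of all layers below $r$. By invariance, there are constant matrices $A_{rj}$ and $A'_{rj}$ with
\[
z^{(r,j)}[k+1]=A_{rj}z^{(r,j)}[k]+A'_{rj}z^{(<r)}[k].
\]
The observer uses the indices \eqref{eq:index} and the following rules.
\begin{itemize}
\item \underline{\textbf{Rule for the Source Node:}} Sensor $j$ runs a private deadbeat observer for the observable part of $(A,C_j)$. It has order $\dim\cO_j$ and is exact for $k\geq n$. Since $\cZ_{rj}\subseteq\cO_j$, the sensor reads its estimates $\hat z_j^{(r,j)}[k]$, for all $r$, from this observer.
\item \underline{\textbf{Rule for the Non-Source Nodes:}} A node $i\neq j$ sets, with $u=u_i^{(j)}[k]$,
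\begin{equation}\label{eq:update}
\hat z_i^{(r,j)}[k+1]=A_{rj}\hat z_u^{(r,j)}[k]+A'_{rj}\hat z_i^{(<r)}[k].
\end{equation}
\item \underline{\textbf{Message and Estimate:}} The message $w_i$ stacks all substate estimates of node $i$. The stacked matrices $Q_{rj}$ have rank $n$, and $\hat x_i$ is obtained from $w_i$ by a left inverse.
\end{itemize}
These rules have the form \eqref{eq:obs}, satisfy (U), and do not depend on $T$. Rule \eqref{eq:update} is the rule of \cite{source}, applied to new substates. A relay stores at most $m$ numbers besides its indices. A sensor may store up to $n$ more, which is a cost that the observer of \cite{source} does not have.

\section{Main Results and Analysis}
Our first result identifies $\delta_m$ as the number of crossings that are needed.

\begin{theorem}\label{thm:time}
Let \eqref{eq:plant} be jointly observable, and let $m\geq n$.
\begin{enumerate}
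\item[(a)] There is a constant-gain observer with message size $m$ such that, for every $T\geq1$,
\[
K(T)\leq\delta_m(N-1)T+T+n .
\]
\item[(b)] Suppose that $A$ is invertible, $N\geq4$, and at least one node is a relay. Then every constant-gain observer with message size $m$ satisfies
\[
K(T)>\delta_m(N-3)T
\]
for all $T\geq T_0$, where $T_0$ depends on the observer.
\end{enumerate}
\end{theorem}

Our second result evaluates $\delta_m$. Let $\Delta(n,m,p)$ be its maximum over all jointly observable systems of dimension $n$ with $p$ sensors. Let $\kappa(A)$ be the largest number of distinct Jordan block sizes that belong to a single eigenvalue of $A$.

\begin{theorem}\label{thm:depth}
\begin{enumerate}
\item[(a)] Every jointly observable system has $\delta_n\leq\min\{p,\kappa(A)\}$, and
\[
\Delta(n,n,p)=\min\Big\{p,\ \Big\lfloor\tfrac{\sqrt{8n+1}-1}{2}\Big\rfloor\Big\}.
\]
\item[(b)] Let $m=(1+\epsilon)n$ with $\epsilon>0$, and let $\mu=\min\{p,\sqrt n\}$. Then
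\[
\frac{\Psi}{16}\leq\Delta(n,m,p)\leq6\Psi,\qquad\text{where }\ \Psi=\frac{\log(1+\epsilon\mu)}{\log(1+\epsilon)} .
\]
\end{enumerate}
In both parts, the lower bound is achieved with an invertible $A$ and scalar measurements.
\end{theorem}

Most of the work lies in Theorem \ref{thm:time}(b). We write the ways in which an error can evolve at one relay as words in certain matrices, and establish three facts. (i) Finite-time convergence forces many words to vanish (Lemma \ref{lem:nil}). (ii) A word that affects the estimate and has $d$ long constant stretches yields an error lasting $d(N-3)$ windows (Lemmas \ref{lem:moves}--\ref{lem:slow}). (iii) If no such word has more than $d$ long stretches, then $\delta_m\leq d$ (Lemma \ref{lem:extract}). We first prove the upper bound.

\begin{proof}[Proof of Theorem \ref{thm:time}(a)]
Use Section \ref{sec:algo} with $d=\delta_m$, and put $t_r=\lceil n/T\rceil T+r(N-1)T$. We show by induction on $r$ that layers $1,\dots,r$ are exact at all nodes for $k\geq t_r$. Assume this for $r-1$, and fix $j\in\cS$. For $k\geq t_{r-1}$, call node $i$ \emph{informed} if $\tau_i^{(j)}[k]\leq k-t_{r-1}$.

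Sensor $j$ is always informed, and its estimate of $z^{(r,j)}$ is exact. It is the only informed node at time $t_{r-1}$. A node $i\neq j$ is informed at time $k+1$ exactly when $u_i^{(j)}[k]$ is informed at time $k$. By \eqref{eq:update} and induction on $k$, every informed node therefore has an exact estimate of $z^{(r,j)}$. An informed node stays informed, and a node that hears an informed node becomes informed. By Assumption \ref{as:conn}, each window adds an informed node until none is left, so all are informed from time $t_r$ on. This proves (F) and $K(T)\leq t_d$.
\end{proof}

\subsection{The lower bound}
Fix a constant-gain observer, a relay $b$, and an integer $\nu\geq\max_i\dim\xi_i$. Assume $N\geq 4$. Write $W=W_b$, $P=P_b$ and $H=H_b$. For $j\in\cS$ and $0\leq t<\nu$, define
\begin{gather*}
R_j=F_{bj}G_b,\qquad R=\sum_{j\in\cS}R_j,\qquad D=W+R,\qquad F_j=\sum_{q\in\cS\setminus\{j\}}F_{jq},\\
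B_j=(W+R_j)D^{\nu}F_{bj}G_j,\qquad \Gamma_{j,t}=B_jW_j^{\,t}F_jG_b .
\end{gather*}
When all other errors are zero, one step multiplies $e_b$ by $W+\sum R_j$, where the sum is over the indices $j$ for which $b$ selects itself. The matrix $\Gamma_{j,t}$ will describe an error that travels from $b$ to sensor $j$ and back.

Apply (U) at $b$ with all $u_q=b$, then at $b$ with only $u_j$ changed to $j$, and then at $j$ with all $u_q=b$. This gives
\begin{equation}\label{eq:ident}
DP=PA,\qquad F_{bj}G_jP_j=R_jP,\qquad P_jA=W_jP_j+F_jG_bP+L_jC_j .
\end{equation}

We call the symbols $W$, $R_j$ and $\Gamma_{j,t}$ \emph{letters}. A \emph{word} is a finite string of letters. It also stands for the corresponding matrix product, so time runs from right to left. A \emph{run} is a maximal string of copies of one letter $R_j$, and it is \emph{long} if it has at least $\nu$ letters. The \emph{blocks} of a word are its runs and its individual letters $W$ and $\Gamma_{j,t}$. A nonempty word is \emph{mixed} unless it consists of a single run.

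Let $\cA$ be the linear span of all words, including the empty word $I$. Let $\cI$ be the span of the mixed words, which is a two-sided ideal of $\cA$. Let $\cI_0$ be the span of the mixed words without $\Gamma$-letters.

A node that hears sensor $j$ always selects it for index $j$, since no other node has $j$-index zero. We use this repeatedly. We also use Levitzki's theorem \cite{radjavi}: a multiplicative semigroup of nilpotent matrices is simultaneously similar to a set of strictly triangular matrices.

\begin{lemma}\label{lem:nil}
(i) $W_j^\nu=0$ for every $j\in\cS$. (ii) $\cI_0^{\,\nu}=\{0\}$. In particular, a word without $\Gamma$-letters is zero if it has at least $2\nu$ blocks.
\end{lemma}
\begin{proof}
(i) For $\alpha,\beta\in\{0,1\}$, consider the graph that has all edges among $\cV\setminus\{j\}$, all edges into $j$ if $\alpha=1$, and all edges out of $j$ if $\beta=1$. In any sequence of these four graphs starting at time $0$, the nodes other than $j$ have equal $j$-indices. The selections therefore depend only on the current graph, and so does the matrix $\Phi_{\alpha\beta}$ of the full error system \eqref{eq:err}. The block row of node $j$ depends only on $\alpha$, and the other rows depend only on $\beta$. Listing $j$ first, we have
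\[
\Phi_{00}=\begin{bmatrix}U&0\\0&V_0\end{bmatrix},\quad
\Phi_{10}=\begin{bmatrix}W_j&*\\0&V_0\end{bmatrix},\quad
\Phi_{01}=\begin{bmatrix}U&0\\ {*}&V_1\end{bmatrix},\quad
\Phi_{00}=\Phi_{10}+\Phi_{01}-\Phi_{11}
\]
for some matrices $U,V_0,V_1$. Expand $\Phi_{00}^t$ using the last identity. Apart from $\Phi_{10}^t$ and $\Phi_{01}^t$, each product comes from graphs whose union is complete. Repeating those graphs periodically and using (F) shows that the product is nilpotent, so its trace is zero. Hence $\tr\Phi_{00}^t=\tr\Phi_{10}^t+\tr\Phi_{01}^t$, which reduces to $\tr W_j^t+\tr V_1^t=0$. This holds for all $t\geq1$, so $\mathrm{diag}(W_j,V_1)$ is nilpotent.

(ii) Consider the complete graph and, for each $j\in\cS$, the complete graph without the edges out of $j$. In any sequence of these graphs starting at time $0$, and for every $q\in\cS$, the nodes other than $q$ have equal $q$-indices. So no other node ever selects $b$. An error placed at $b$ alone stays there, and is multiplied by $W$ or by $W+R_j$, respectively.

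Substitute $R_j=(W+R_j)-W$ in a mixed word without $\Gamma$-letters, and expand. Each resulting product contains a factor $W$, or two factors $W+R_j$ and $W+R_q$ with $j\neq q$. The corresponding graphs have a complete union, so the product is nilpotent by (F). Thus every element of $\cI_0$ has trace zero. Since $\cI_0$ is closed under products, all its elements are nilpotent, and Levitzki's theorem gives $\cI_0^{\,\nu}=\{0\}$. The last claim follows because any two adjacent blocks form a mixed word.
\end{proof}

We now realize the letters by \emph{schedules}, meaning finite sequences of graphs. Only the edges that we list are present. We write $\mathcal J\to i$ for the edges from all nodes of a set $\mathcal J$ to $i$.

Say that $b$ \emph{dominates} $i$ if $\tau_b^{(q)}<\tau_i^{(q)}$ for all $q\in\cS\setminus\{i\}$. The network is \emph{clean} if all errors other than $e_b$ are zero. It is \emph{ready} if it is clean and $b$ dominates every other node. A clean network \emph{admits}
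\begin{itemize}
\item the letter $W$ always;
\item the letter $R_j$ if $\tau_b^{(j)}<\tau_i^{(j)}$ for all $i\notin\{b,j\}$;
\item the letter $\Gamma_{j,t}$ if $b$ dominates $j$.
\end{itemize}
A ready network admits every letter.

\begin{lemma}\label{lem:moves}
(i) Suppose that all errors other than $e_b$ and $e_j$ are zero, where $j\in\cS$. There is a schedule of $\nu+2$ steps after which the network is ready and the error at $b$ is $B_je_j+(W+R_j)D^\nu We_b$.

(ii) For each letter $X$ there are at most two schedules of equal length, called \emph{moves}, with the following property. Each takes any clean network that admits $X$ to a ready network and multiplies $e_b$ by a fixed matrix, and $X$ is a linear combination of these matrices.
\end{lemma}
\begin{proof}
If $b$ hears sensor $q$ in a step in which no other node hears anything, then afterwards $\tau_b^{(q)}=1$ and $\tau_i^{(q)}\geq2$ for $i\notin\{b,q\}$. This strict inequality persists as long as the nodes outside $\{b,q\}$ hear nothing. All claims of readiness below follow from these two observations.

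(i) First use $\cS\to b$, which makes the error at $b$ equal to $We_b+F_{bj}G_je_j$. Next use $\cS\setminus\{j\}\to j$ for $\nu$ steps. This multiplies the error at $j$ by $W_j^\nu=0$ and the error at $b$ by $D^\nu$. Finally use $\cS\setminus\{j\}\to b$. In this step $b$ selects itself for index $j$, so its error is multiplied by $W+R_j$.

(ii) The single step $\cS\to b$ has matrix $W$. If the network admits $R_j$, the single step $\cS\setminus\{j\}\to b$ has matrix $W+R_j$. These two moves handle the letters $W$ and $R_j$.

For $\Gamma_{j,t}$, use $b\to j$ once, then $\cS\setminus\{j\}\to j$ for $t$ steps, and then the schedule in (i). Let $e$ be the initial error at $b$. Since $b$ dominates $j$, in the first step $j$ selects $b$ for all indices other than its own. After $t+1$ steps, the errors at $j$ and $b$ are thus $W_j^tF_jG_be$ and $D^{t+1}e$. The matrix of this move is
\[
\Gamma_{j,t}+(W+R_j)D^\nu WD^{t+1}.
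\]
Omitting the edge $b\to j$ gives a move whose matrix is the second term alone.
\end{proof}

The next lemma prolongs a run while keeping the network jointly strongly-connected. It uses stars with changing centers, a familiar device in lower bounds for dynamic graphs \cite{avin,erlebach}.

\begin{lemma}\label{lem:hold}
Let $j\in\cS$, and let $X\neq R_j$ be a letter. Among $L$ consecutive steps, mark $N-3$ disjoint pairs of adjacent steps, leaving the last step unmarked. There is a schedule on these steps, called a \emph{hold}, with the following properties when started from a ready network.
\begin{enumerate}
\item[(i)] The union graph over each marked pair is strongly-connected.
\item[(ii)] At the end, the network is clean and admits $X$.
\item[(iii)] The error $e_b$ is multiplied by a sum of distinct words of length $L$ without $\Gamma$-letters. One of them is $R_j^L$. If $X=R_i$, none of them has $R_i$ as its leftmost letter.
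\end{enumerate}
\end{lemma}
\begin{proof}
If $X$ is $R_i$ or $\Gamma_{i,t}$, this defines a sensor $i$. If $X=W$, put $i=j$. Assign distinct centers $c\notin\{b,i,j\}$ to the $N-3$ marked pairs. In the first step of a pair, every other node hears $c$. In the second step, $c$ hears every other node, and $b$ hears $c$. This gives (i). Unmarked steps have no edges, except that the last step has the edge $i\to b$ if $X=R_i$.

We claim that after each pair the network is clean, and $b$ dominates every other node that has not yet been a center. Steps without edges preserve these properties, so suppose that they hold just before the pair with center $c$. The only node that hears $b$ is $c$, in a step in which $c$ also hears all other sensors. So $c$ does not select $b$, and the network stays clean.

Now let $z\neq b$ be a node that has still not been a center, and let $q\in\cS\setminus\{z\}$. During the pair, $z$ hears only $c$, and only in the first step. If $q\neq c$, both $z$ and $c$ had larger $q$-indices than $b$, so $z$ still does. If $q=c$, then $b$ hears $c$ one step later than $z$ does, which again gives the strict inequality. This proves the claim.

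In particular, $b$ still dominates $i$ after the last pair, so the network admits $\Gamma_{i,t}$. If $X=R_i$, the last step makes it admit $R_i$. This proves (ii).

Whenever $b$ hears a node $c$ during the hold, it dominates $c$. It therefore selects itself for every index other than $c$. So each step multiplies $e_b$ by $D$, or by $D-R_c$ for a sensor $c\neq j$. Each factor is a sum of distinct letters that includes $R_j$, and the last factor omits $R_i$ if $X=R_i$. Expanding the product gives (iii).
\end{proof}

\begin{lemma}\label{lem:slow}
Suppose that $H\omega B_{j_0}\neq0$ for some $j_0\in\cS$ and some word $\omega$ with at least $d\geq1$ long runs. Then $K(T)>d(N-3)T$ for all sufficiently large $T$.
\end{lemma}
\begin{proof}
\emph{Choice of the word.} Let $g$ be the number of $\Gamma$-letters in $\omega$. Consider all words $\omega'$ with exactly $g$ such letters, at least $d$ long runs, and $H\omega'B_{j_0}\neq0$. By Lemma \ref{lem:nil}(ii), each has at most $g+2\nu(g+1)$ blocks. We may therefore assume that $\omega$ has the largest number of blocks among them. Choose $d$ of its long runs and number them in order of time. Let $R_{j_r}$ be the letter of run $r$.

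Put $L=(N-3)T$. The matrix $R_j$ is invertible on $\im R_j^\nu$. By the Cayley--Hamilton theorem, its $(-L)$-th power on that space is a polynomial in $R_j$ of degree less than $\nu$. So $R_j^\nu$ is a linear combination of the powers $R_j^{\nu+L'}$ with $L\leq L'<L+\nu$. Treating the chosen runs one at a time, we can thus lengthen run $r$ by some $L_r\in[L,L+\nu)$ so that the resulting word $\tilde\omega$ has $H\tilde\omega B_{j_0}\neq0$.

\emph{The graph sequence.} Start at time $0$ with an error at sensor $j_0$ only, and apply Lemma \ref{lem:moves}(i). Then apply one move for each letter of $\omega$, from right to left. Immediately after run $r$, insert a hold of length $L_r$ with $j=j_r$, where $X$ is the next letter of $\omega$ (or $W$ if there is none). Every hold starts from a ready network, and every move starts from a network that admits its letter.

Let $\ell\geq1$ be the total length of the parts other than the holds. It depends neither on $T$ nor on the choice of moves. Suppose that $T\geq\ell+d\nu+2$. Hold $r$ starts no later than step $(r-1)L+\ell+d\nu$, and its last step is no earlier than $rL$. We may therefore mark, in hold $r$, the last two steps of each of the $N-3$ windows in $[(r-1)L,rL)$. The whole schedule ends at a time $k^*$ with $dL<k^*<dL+T$. Use the complete graph from step $k^*$ on. The resulting sequence satisfies Assumption \ref{as:conn}.

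\emph{The error survives.} Let $\Omega$ be the product obtained from $\omega$ by inserting the matrices of the holds. Expand them by Lemma \ref{lem:hold}(iii). One term is $\tilde\omega$. In every other term, for some $r$, the inserted string contains a letter other than $R_{j_r}$, which starts a new block. No inserted string merges with the block that follows it in time, by the last assertion of Lemma \ref{lem:hold}(iii). Such a term therefore has more blocks than $\omega$. It also has exactly $g$ $\Gamma$-letters and at least $d$ long runs, so it contributes zero by the choice of $\omega$. Hence
\[
H\Omega B_{j_0}=H\tilde\omega B_{j_0}\neq0 .
\]
Each letter of $\omega$ is a linear combination of the matrices of its moves. By multilinearity, the product stays nonzero for some choice of one move per letter. For that choice, the product is the map from $e_{j_0}[0]$ to $He_b[k^*]=\hat x_b[k^*]-x[k^*]$. So $K(T)>k^*>dL$.
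\end{proof}

It remains to recover a layered decomposition from the gains.

\begin{lemma}\label{lem:extract}
Let $A$ be invertible and $d\geq0$. Suppose that $H\omega B_j=0$ for every $j\in\cS$ and every word $\omega$ with more than $d$ long runs. Then $d\geq\delta_m$.
\end{lemma}
\begin{proof}
\emph{Step 1: a chain of subspaces.} Put $\Pi=D^{2\nu^2}$. By Lemma \ref{lem:nil}(ii), each nonzero word in the expansion of $\Pi$ has fewer than $2\nu$ blocks, so it contains a long run. For $r\geq0$ define
\[
E_r=\{e:\ H\cA\,\Pi(\cI\Pi)^r\cA\,e=\{0\}\},\qquad X_r=\{x\in\mathbb R^n:\ Px\in E_r\}.
\]
Since $\cI$ is an ideal of $\cA$, we have $\cA E_r\subseteq E_r$, and for $r\geq1$ also $E_{r-1}\subseteq E_r$ and $\cI\Pi E_r\subseteq E_{r-1}$. The identity $DP=PA$ and the invertibility of $A$ give $AX_r=X_r$. Hence $PX_r=\Pi PX_r$, and
\begin{equation}\label{eq:drop}
\cI PX_r\subseteq E_{r-1}\qquad(r\geq1).
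\end{equation}
Moreover $X_0=\{0\}$, because $H\Pi P=A^{2\nu^2}$ is invertible.

\emph{Step 2: $X_d=\mathbb R^n$.} The set $\cA\Pi(\cI\Pi)^d\cA$ lies in the span of words with at least $d+1$ long runs. Indeed, each factor $\Pi$ supplies one, and the mixed words in between keep them apart. By hypothesis, $\im B_j\subseteq E_d$ for all $j$. By \eqref{eq:ident}, $B_jP_j=(W+R_j)D^\nu R_jP$, so
\begin{equation}\label{eq:BP}
B_jP_j-R_j^{\nu+2}P\in\cI_0P .
\end{equation}
Also $D^{\nu+2}-\sum_jR_j^{\nu+2}\in\cI_0$. Summing \eqref{eq:BP} over $j$ gives $PA^{\nu+2}=\sum_jB_jP_j+ZP$ for some $Z\in\cI_0$. Thus $\im P\subseteq E_d+Z\im P$. Since $ZE_d\subseteq E_d$ and $Z^\nu=0$, iterating this inclusion gives $\im P\subseteq E_d$. So $X_d=\mathbb R^n$, and in particular $d\geq1$.

\emph{Step 3: splitting each level among the sensors.} For $1\leq r\leq d$ and $j\in\cS$, let
\[
\phi_{rj}:X_r\to E_r/E_{r-1},\qquad \phi_{rj}(x)=R_jPx+E_{r-1}.
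\]
Denote its kernel by $Y_{rj}$ and its image by $V_{rj}$. The letters act on $E_r/E_{r-1}$. By \eqref{eq:drop} and $PA=DP$,
\begin{equation}\label{eq:phi}
\phi_{rj}A=R_j\phi_{rj},\qquad R_q\phi_{rj}=0\ \ (q\neq j),\qquad \sum_j\phi_{rj}(x)=PAx+E_{r-1}.
\end{equation}
The first identity shows that $Y_{rj}$ is $A$-invariant. Since $AX_r=X_r$, it also shows that $R_j$ maps $V_{rj}$ bijectively onto itself. Clearly $X_{r-1}\subseteq Y_{rj}$, and the third identity gives the converse inclusion in
\begin{equation}\label{eq:cap}
\textstyle\bigcap_jY_{rj}=X_{r-1}.
\end{equation}

For fixed $r$, the spaces $V_{rj}$ are independent. Indeed, if $\sum_qv_q=0$ with $v_q\in V_{rq}$, applying $R_j$ gives $R_jv_j=0$, so $v_j=0$. The matrix $R$ acts on $V_{rj}$ as $R_j$ does. Its rank on $E_r/E_{r-1}$ is therefore at least $\sum_j\dim V_{rj}$. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks, and $R$ factors through the message map $G_b$. Hence
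\begin{equation}\label{eq:width}
\sum_{r=1}^d\sum_{j\in\cS}\dim(X_r/Y_{rj})\leq\rank R\leq\rank G_b\leq m .
\end{equation}

\emph{Step 4: each part is visible to its sensor.} Let $U_j$ be the unobservable subspace of $(A,C_j)$, and let $x\in X_r\cap U_j$. All vectors $A^{-t}x$ lie in $X_r\cap U_j$, and $C_j$ vanishes on them. Iterating the last identity in \eqref{eq:ident} and using $W_j^\nu=0$ gives
\[
P_jx=\sum_{t=0}^{\nu-1}W_j^tF_jG_bPA^{-t-1}x,\qquad\text{so}\qquad B_jP_jx=\sum_{t=0}^{\nu-1}\Gamma_{j,t}PA^{-t-1}x .
\]
The last sum lies in $E_{r-1}$ by \eqref{eq:drop}. By \eqref{eq:BP} and \eqref{eq:drop}, it follows that $R_j^{\nu+1}\phi_{rj}(x)=0$. Since $R_j$ is bijective on $V_{rj}$, we get $\phi_{rj}(x)=0$. Thus
\begin{equation}\label{eq:visible}
X_r\cap U_j\subseteq Y_{rj}\subseteq X_r .
\end{equation}

\emph{Step 5: passing to rows.} Let $Y^\perp$ denote the space of rows that vanish on $Y$, so that $U_j^\perp=\cO_j$. For $1\leq r\leq d$, put $s=d-r+1$ and $\cZ_{rj}=Y_{sj}^\perp\cap\cO_j$. This space is invariant. By \eqref{eq:visible}, $X_s^\perp\subseteq Y_{sj}^\perp\subseteq X_s^\perp+\cO_j$, which implies $Y_{sj}^\perp=X_s^\perp+\cZ_{rj}$. By \eqref{eq:cap}, $\sum_jY_{sj}^\perp=X_{s-1}^\perp$. Starting from $X_d^\perp=\{0\}$, induction gives $\cM_r=X_{d-r}^\perp$, and so $\cM_d=\mathbb R^{1\times n}$. We have a layered decomposition of depth $d$. Its width is the left side of \eqref{eq:width}.
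\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}(b)]
The hypothesis of Lemma \ref{lem:extract} must fail for $d=\delta_m-1$. So $H\omega B_j\neq0$ for some $j$ and some word $\omega$ with at least $\delta_m$ long runs. Lemma \ref{lem:slow} completes the proof.
\end{proof}

\subsection{The worst-case depth}
A \emph{profile} is a nonincreasing function $h:\mathbb N\to\mathbb N$ with finite support. Given a partition of the support into intervals, charge each point the largest value of $h$ on its interval. Let $c_d(h)$ be the least total charge over partitions into at most $d$ intervals. Then $c_d(h)\geq\sum_lh(l)$, with equality exactly when $h$ takes at most $d$ distinct nonzero values.

Each eigenvalue $\lambda\in\mathbb C$ of $A$ has a profile $h_\lambda$, where $h_\lambda(l)$ counts its Jordan blocks of size greater than $l$. We have $\sum_\lambda\sum_lh_\lambda(l)=n$. The number of distinct nonzero values of $h_\lambda$ equals the number of distinct block sizes of $\lambda$.

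\begin{lemma}\label{lem:jordan}
(i) For every $d\geq1$, every jointly observable system has a layered decomposition of depth at most $d$ and width at most $\sum_\lambda c_d(h_\lambda)$.

(ii) Let $h$ be a profile with sum $n$ and $h(0)\leq p$. There is a jointly observable system with invertible $A$ and $p$ scalar sensors in which, for every $d$, each layered decomposition of depth $d$ has width at least $c_d(h)$.
\end{lemma}
\begin{proof}
(i) Every invariant subspace is the direct sum of its intersections with the real primary components of $A$. Decompositions of the components can be added layer by layer, and their widths add. So we may assume that the minimal polynomial of $A$ is a power of a real irreducible polynomial $f$ of degree $\gamma\in\{1,2\}$. Its $\gamma$ roots share one profile $h$. Put $J=f(A)$ and $\cM=\mathbb R^{1\times n}$. Let $0=l_0<\dots<l_{s}$, with $s\leq d$, give an optimal partition into intervals $[l_t,l_{t+1})$. Then $J^{l_s}=0$.

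The quotient $\cM J^l/\cM J^{l+1}$ has dimension $h(l)$ over the field $\mathbb R[z]/(f)$, and the spaces $\cO_jJ^l\subseteq\cO_j$ span it. For $l=l_t$ with $t<s$, choose $h(l)$ rows from these spaces that form a basis of the quotient. The invariant subspace $\cZ$ that they generate satisfies $\cM J^l=\cZ+\cM J^{l+1}$. Iterating this identity gives $\cZ=\cM J^l$, since $J$ is nilpotent.

Let $\cZ_{s-t,j}$ be the invariant subspace generated by the rows chosen from $\cO_jJ^{l_t}$. Then $\cM_{s-t}=\cM J^{l_t}$. Multiplying a chosen row by $f(A)^{l_{t+1}-l_t}$ sends it into $\cM_{s-t-1}$, so the row contributes at most $\gamma(l_{t+1}-l_t)$ to the width. The width is thus at most $\gamma\sum_th(l_t)(l_{t+1}-l_t)=\gamma\,c_d(h)$.

(ii) Write $\mathbb R^{1\times n}=\bigoplus_l\mathbb R^{1\times h(l)}$. Let $J$ map summand $l$ to summand $l+1$ by keeping the first $h(l+1)$ entries of a row. Put $A=I+J$, and for $j=1,\dots,p$ let
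\[
C_j=\big(1,\ j,\ j^2,\ \dots,\ j^{h(0)-1}\big),\quad\text{placed in summand }0 .
\]
By the Vandermonde determinant, any $h(l)$ of the rows $C_1J^l,\dots,C_pJ^l$ form a basis of summand $l$. So the system is jointly observable. The matrix $J$ acts on $\cO_j$ as a single nilpotent Jordan block, so the invariant subspaces of $\cO_j$ are the spans of the tails $\{C_jJ^l:l\geq a\}$. In any layered decomposition, every space is therefore a direct sum of subspaces of the summands, and the width can be counted one summand at a time.

For $l$ in the support of $h$, let $n_r(l)$ be the number of sensors $j$ with $C_jJ^l\in\cZ_{1j}+\dots+\cZ_{rj}$. It is nondecreasing in $l$. Summand $l$ lies in $\cM_r$ exactly when $n_r(l)\geq h(l)$. Let $\rho(l)\leq d$ be the first such $r$. Then $\rho$ is nonincreasing, so its level sets partition the support into at most $d$ intervals.

In each layer $r\leq\rho(l)$, each of the $n_r(l)-n_{r-1}(l)$ new rows in summand $l$ lies outside $\cM_{r-1}$, because $n_{r-1}(l)<h(l)$. So summand $l$ contributes at least $n_{\rho(l)}(l)$ to the width. If $l'$ is the first point of the interval containing $l$, then
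\[
n_{\rho(l)}(l)\geq n_{\rho(l')}(l')\geq h(l').
\]
The right side is the charge of $l$. Summing over $l$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
\emph{Part (a).} We have already noted that $\delta_n\leq p$. Lemma \ref{lem:jordan}(i) with $d=\kappa(A)$ gives $\delta_n\leq\kappa(A)$. Blocks of $\kappa$ distinct sizes need $n\geq\kappa(\kappa+1)/2$, which gives the upper bound on $\Delta(n,n,p)$. Conversely, let $s$ be the claimed value. Take the profile $s,s-1,\dots,1$, followed by enough ones to make the sum $n$. It has $c_d(h)>n$ for all $d<s$, so Lemma \ref{lem:jordan}(ii) gives a system with $\delta_n\geq s$.

\emph{Part (b), upper bound.} Put $k_0=0$ and $k_r=\lfloor(1+\epsilon)(k_{r-1}+1)\rfloor$. Then $k_r\geq k_{r-1}+1$ and $k_r\geq(1+\epsilon)k_{r-1}$. Averaging these inequalities gives $1+\epsilon k_r\geq(1+\epsilon/2)(1+\epsilon k_{r-1})$, so $1+\epsilon k_r\geq(1+\epsilon)^{r/2}$. Hence $k_{r^*}\geq\mu$ for $r^*=\lceil2\Psi\rceil$. Since $\Psi\geq1$, we have $r^*\leq3\Psi$.

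Every nonincreasing $g:\mathbb N\to[0,\infty)$ with finite support satisfies
\begin{equation}\label{eq:round}
\sum_{r\geq1}(k_r-k_{r-1})\,g(k_{r-1})\leq(1+\epsilon)\sum_{l\geq0}g(l).
\end{equation}
By linearity, it suffices to check this for the indicator of $\{0,\dots,l\}$. If $k_{r-1}\leq l<k_r$, the left side is then $k_r\leq(1+\epsilon)(l+1)$.

Suppose first that $\mu=p$. Order the spaces $\cO_j$ uniformly at random. For $l<p$, let $g(l)$ be the expected gain in dimension when the $(l+1)$-th space is added to the sum of the first $l$. Put $g(l)=0$ for $l\geq p$. Then $\sum_lg(l)=n$. By symmetry, any later space has the same expected gain $g(l)$ over the first $l$. Enlarging the sum can only reduce a gain, so $g$ is nonincreasing. Place the spaces in positions $k_{r-1}+1,\dots,\min\{k_r,p\}$ in layer $r$. The depth is at most $r^*$, and the expected width is at most $(1+\epsilon)n$ by \eqref{eq:round}. So some order gives $\delta_m\leq r^*$.

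Suppose next that $\mu=\sqrt n$, and let $h=h_\lambda$. Cut the part of its support below $k_{r^*}$ at the points $k_r$. By \eqref{eq:round}, applied to $h$ truncated at $k_{r^*}$, this part is charged at most $(1+\epsilon)\sum_{l<k_{r^*}}h(l)$. For $l\geq k_{r^*}$ we have $h(l)\leq n/(l+1)<\sqrt n\leq k_{r^*}$. Group these points by the range $(k_{r-1},k_r]$ that contains $h(l)$. Each is then charged at most $k_r\leq(1+\epsilon)h(l)$. So $c_{2r^*}(h)\leq(1+\epsilon)\sum_lh(l)$, and Lemma \ref{lem:jordan}(i) gives $\delta_m\leq2r^*\leq6\Psi$.

\emph{Part (b), lower bound.} Put $a_1=1$ and $a_{t+1}=\lfloor(1+4\epsilon)a_t\rfloor+1$. Let $s$ be the last index with $a_s\leq\mu$. Induction gives $1+4\epsilon a_t\leq(1+4\epsilon)^t$. Since $a_{s+1}>\mu$,
\[
1+\epsilon\mu<(1+4\epsilon)^{s+1}\leq(1+\epsilon)^{8s},\qquad\text{so}\qquad s>\Psi/8 .
\]
For $t\leq s$ we have $sa_t\leq\mu^2\leq n$. Form a profile $h$ by taking each value $a_t$, $t\le s$, exactly $\lfloor n/(sa_t)\rfloor\geq n/(2sa_t)$ times, and appending ones to make the sum $n$. Then $h(0)=a_s\leq p$.

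In a partition into at most $d$ intervals, at least $s-d$ of the values $a_t$ are not the maximum on any interval. Every point with such a value is charged at least $a_{t+1}>(1+4\epsilon)a_t$. Hence
\[
c_d(h)\geq n+(s-d)\frac{2\epsilon n}{s}.
\]
So $c_d(h)\leq(1+\epsilon)n$ forces $d\geq s/2>\Psi/16$. Lemma \ref{lem:jordan}(ii) completes the proof.
\end{proof}

Combining the two theorems shows how far \eqref{eq:old} can be improved.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(i)] Let $N\geq4$ and $n\geq N(N-1)/2$. There is a jointly observable system with $N-1$ scalar sensors and one relay for which every constant-gain observer with message size $n$ has $K(T)>(N-1)(N-3)T$ for all sufficiently large $T$.
\item[(ii)] Every jointly observable system has a constant-gain observer with message size $n$ and $K(T)\leq\min\{p,\sqrt{2n}\}(N-1)T+T+n$. If $A$ is diagonalizable, there is one with $K(T)\leq NT+n$.
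\item[(iii)] Every jointly observable system has a constant-gain observer with message size $2n$ and $K(T)\leq6\log_2(1+\mu)\,(N-1)T+T+n$, where $\mu=\min\{p,\sqrt n\}$. For $N\geq4$ and $p<N$, the worst-case coefficient of $T$ as $T\to\infty$ cannot be reduced by more than an absolute factor with this message size.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), Theorem \ref{thm:depth}(a) gives a system with invertible $A$ and $\delta_n=p=N-1$. For (ii), it gives $\delta_n\leq\min\{p,\sqrt{2n}\}$, and $\kappa(A)=1$ if $A$ is diagonalizable. For (iii), take $\epsilon=1$ in Theorem \ref{thm:depth}(b). In each case apply Theorem \ref{thm:time}.
\end{proof}

\begin{remark}\label{rem:online}
The lower bound does not extend to gains that are recomputed from the indices. Suppose that each node sends $\hat x_i$. Node $i$ lists the sensors $j$ in increasing order of the $j$-index of $u_i^{(j)}[k]$. If $i$ is a sensor, it comes first, with $u_i^{(i)}=i$. The node extracts a basis of rows greedily from the spaces $\cO_j$ in this order. It solves for the vector $\bar x$ that agrees with the estimate of $u_i^{(j)}[k]$ on the rows taken from $\cO_j$, for every $j$. It then sets $\hat x_i[k+1]=A\bar x+L_i(y_i[k]-C_i\bar x)$, with $A-L_iC_i$ nilpotent on $\cO_i$.

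For $k\geq t_0=\lceil n/T\rceil T$ the correction term vanishes, and the sensors whose selected index is at most $k-t_0$ form an initial segment of the list. By induction, $\hat x_i[k]$ is exact on $\cO_j$ whenever $\tau_i^{(j)}[k]\leq k-t_0$. So one crossing suffices. The factor $\delta_m$ is thus the price of constant gains, which spare the nodes from solving a new linear system at each step.
\end{remark}

\section{Conclusion}
We studied distributed observers that select neighbors by freshness-indices and apply constant gains. For invertible dynamics, $N\geq4$, at least one relay, and long windows, their best convergence time lies between $\delta_m(N-3)T$ and $\delta_m(N-1)T+T+n$, where $\delta_m$ is the least depth of a layered decomposition that fits in a message. We found the worst-case depth exactly for messages of the size of the state, and up to a constant for all larger sizes. It remains open whether the lower bound holds for short windows such as $T=1$, or for gains that depend on which neighbors are selected.

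\end{document}
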